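# Annealed Weight Decay Optimally Accelerates FedAvg on Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, weight decay is usually regarded as a regularizer, and convergence analyses count it as an error. We show that annealed weight decay is also an accelerator, and that with enough local steps no server optimizer is better. We consider smooth convex clients with arbitrary heterogeneity, each taking τ gradient steps of size 1/L per round. We first determine the worst-case rate of FedAvg. After t rounds, the norm of its update is of order min{1, τ/t}. So is its last-iterate loss, on problems where its fixed point is the true minimizer. Shrinking the model by the factor t/(t+1) in round t improves both to O(1/t). We then prove that no deterministic server rule using the averaged updates can beat the order $t^{-1-O(1/\tau)}$. Annealed weight decay is therefore optimal up to a constant once τ ≳ log t, and the Nesterov acceleration available with one local step or with quadratic clients is lost. The upper bound rests on a three-point inequality for the round map. The lower bounds use two convex clients whose local steps rotate the model.

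## 1 Introduction

In FedAvg [2], clients take several gradient steps on their own data and a server averages the results. Li et al. [1] found that weight decay has a much larger effect when there are many local steps and the data are heterogeneous. Their method, FedNAR, anneals the weight decay and clips it together with the gradient, and it trains faster in their experiments. In their theorem, however, weight decay contributes only an error term, so the theory cannot explain a speedup. This leaves a basic question:

*Can annealed weight decay provably speed up federated averaging, and could any other server optimizer do better?*

We answer both parts for smooth convex clients. The table gives worst-case rates after t rounds, for local learning rate 1/L and τ above an absolute constant. Here R bounds the distance from the initial model to a fixed point of FedAvg. The loss column refers to problems on which this fixed point minimizes the global loss.

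| Method | Norm of the averaged update | Last-iterate excess loss |
|---|---|---|
| FedAvg | $\Theta(R\min\{1,\tau/t\})$ | $\Theta(LR^2\min\{1,\tau/t\})$ |
| FedAvg with weight decay $1/(t+1)$ | $O(R/t)$ | $O(LR^2/t)$ |
| Any deterministic server rule | $\Omega(R/t^{1+200/\tau})$ | $\Omega(LR^2/t^{1+400/\tau})$ |

**Our contributions.**

- We prove an O(τ/t) bound on the update of FedAvg under arbitrary heterogeneity, with a matching lower bound. The best general bound we know of had order $t^{-1/2}$.
- We show that annealed weight decay removes the factor τ, and we give necessary conditions on the schedule. Constant and geometric schedules violate them.
- We prove lower bounds for all deterministic server rules, including momentum, Adam and Anderson acceleration. With condition number κ, O(log κ) local steps can raise the number of rounds needed from $O(\sqrt\kappa)$ to $\Omega(\kappa/\log\kappa)$.

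### 1.1 Related work

**FedAvg and server optimizers.** Malinovsky et al. [4] treat local methods as fixed-point iterations and obtain the rate $t^{-1/2}$ for the update. Patel et al. [7] prove lower bounds for FedAvg with constant learning rates. Server optimizers were developed in [3]. For quadratic clients, FedAvg is gradient descent on a surrogate loss, and server momentum accelerates it [5]. Khaled et al. [9] analyze an accelerated server for identically distributed data. Charles and Rush [6] show that a surrogate need not exist in general, and they construct closed orbits for non-convex clients. Our lower bounds show that acceleration fails already for convex clients. This contrasts with one local step, where even learning-rate schedules alone beat the rate 1/t [22, 23].

**Weight decay as anchoring.** Shrinking the global model once per round was studied in [10]. With an annealed coefficient this is Halpern's iteration [11]. Its O(1/t) rate is due to Sabach and Shtern [12], and the sharp constant to Lieder [13]. Theorem 3(a) applies Lieder's result directly, and Theorem 3(b) adapts the argument of [12]. Park and Ryu [14] use a shift operator to prove optimality over all nonexpansive maps. FedAvg maps form a smaller class, so neither the benefit of anchoring nor its optimality for FedAvg follows from their work.

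**Techniques.** A 1/t rate for successive differences is known for products of linear projections [15], and the numerical range of such products is described in [16]. Our Lemma 1 is a variant of angle-boundedness [17]. Theorem 1 is a discrete counterpart of the smoothing effect for nonlinear semigroups [18]. The rotation in Lemma 3 is a Pancharatnam phase [24]. We also borrow the idea of recording time in extra coordinates [19], smooth convex interpolation [20], and the resisting oracle [21].

## 2 Preliminaries: federated optimization formulation

The goal is to minimize $F=\frac1M\sum_{i=1}^M F_i$ on $\mathbb R^d$. Clients use full gradients, a learning rate $l$, and τ local steps. Unless stated otherwise, $x^0=0$.

> **Algorithm 1** (round $t$, with local decay $u_t$ and round decay $\beta_t$).
> 1. Each client sets $x_{i,0}=x^{t-1}$ and computes $x_{i,j+1}=(1-u_t)x_{i,j}-l\nabla F_i(x_{i,j})$ for $0\le j<\tau$.
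> 2. The server sets $x^t=(1-\beta_t)\frac1M\sum_i x_{i,\tau}$.

FedAvg is the case $u_t=\beta_t=0$. We write $T$ for its round map and $U(x)=x-T(x)$ for its averaged update. For any point $y$, we write $y_{i,j}$ for the local iterates started from $y$, without weight decay unless specified.

**Assumption 1.** Each $F_i$ is convex and $L$-smooth, and $\eta:=lL\in(0,1]$.

**Assumption 2.** $T$ has a fixed point $x^*$ with $\|x^*\|\le R$.

We place no bound on heterogeneity. The parameter that governs our results is
$$K=lL\tau .$$

We measure progress by $\|U(x)\|$ and by
$$G(x)=F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle .$$
An instance is *unbiased* if $x^*$ minimizes $F$, in which case $G=F-\min F$. This is the regime of zero average drift at the optimum studied in [8]. All our lower bounds use unbiased instances with two clients, so they are not caused by a wrong fixed point.

## 3 A worst-case study of FedAvg without weight decay

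Define the dissipation between two starting points by
$$\delta(x,y)=\frac lM\sum_{i}\sum_{j<\tau}\langle\nabla F_i(x_{i,j})-\nabla F_i(y_{i,j}),\,x_{i,j}-y_{i,j}\rangle\ge0 .$$

**Lemma 1.** Under Assumptions 1 and 2, for all $x,y,z$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\delta(x,y),\tag{1}$$
$$\langle U(x)-U(z),x-y\rangle\le(1+K/2)\big(\delta(x,y)+\delta(x,z)\big),\tag{2}$$
$$G(x)\le(2/l)\,\|x-x^*\|\,\|U(x)\|.\tag{3}$$

Although $U$ need not be a gradient, inequality (2) can take the place of an objective function. Applying it at every dyadic time scale gives the following rate. All proofs are in Appendix A.

**Theorem 1.** Under Assumptions 1 and 2, FedAvg satisfies
$$\|U(x^t)\|\le\frac{6(K+2)R}{t+1},\qquad G(x^t)\le\frac{12(K+2)R^2}{l\,(t+1)} .$$

We also have the trivial bounds $\|U(x^t)\|\le2R$ and $G(x^t)\le LR^2/2$. The factor $K$ cannot be removed.

**Theorem 2.** There are absolute constants $c,K_0>0$ such that the following holds for every $t\ge1$.

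(a) If $K\ge K_0$, there is an unbiased instance on which FedAvg has
$$\|U(x^t)\|\ge cR\min\{1,K/t\},\qquad F(x^t)-\min F\ge cLR^2\min\{1,K/t\}.$$

(b) Let $K\ge640\sqrt t$. Consider any method $x^{s+1}=x^s-\lambda_sU(x^s)$ whose server learning rates $\lambda_s\in\mathbb R$ are deterministic functions of the updates seen so far. There is an unbiased instance on which $\|U(x^t)\|\ge R/(10\sqrt t)$.

**Discussion.** The slowdown needs both local steps and heterogeneity. If τ = 1, Theorem 1 gives $\|U(x^t)\|=O(R/t)$. If the clients are identical, FedAvg performs τt steps of gradient descent, and the one-step case of Theorem 1 gives $\|U(x^t)\|\le18R/t$. These are the two ingredients that make weight decay important in the experiments of [1].

The proof of Theorem 1 allows a different function at each local step. A projection onto a closed convex set is a gradient step on half the squared distance, with $l=L=1$. Hence cyclic projections onto τ convex sets satisfy $\|x^{t+1}-x^t\|\le6(\tau+2)\|x^0-x^*\|/(t+1)$ whenever the cycle has a fixed point $x^*$. For three or more sets, we know of an earlier 1/t rate without regularity assumptions only for subspaces [15].

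## 4 Annealed weight decay and its convergence analysis

### 4.1 Convergence analysis

Let $D=\max_{i,j}\|x^*_{i,j}\|$ be the largest norm reached by a client that starts from $x^*$.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) With $u_t=0$ and $\beta_t=1/(t+1)$, Algorithm 1 satisfies
$$\|U(x^t)\|\le\frac{2R}{t+1},\qquad G(x^t)\le\frac{4R^2}{l\,(t+1)}.$$

(b) With $u_t=\frac{2}{\tau(t+3)}$ and $\beta_t=0$, it satisfies
$$\|U(x^t)\|\le\frac{14D}{t+4},\qquad G(x^t)\le\frac{28D^2}{l\,(t+4)}.$$

(c) Take $u_s=0$ and any schedule $\beta_s\in[0,1]$. If $t\ge1$ and $K\ge252(t+1)$, there is an unbiased instance on which
$$\|U(x^t)\|\ge R\max\Big\{\beta_t,\ \frac1e\prod_{s=1}^t(1-\beta_s)\Big\}.$$

By Theorem 2(a), the gain in part (a) over FedAvg has order $K$ for every $t\ge K$. By Theorem 2(b), tuning the server learning rate cannot match it when $K$ is large.

### 4.2 Optimality among server optimizers

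A *server rule* chooses each model $x^s$ as a deterministic function of the averaged updates returned at $x^0,\dots,x^{s-1}$. It may use any amount of memory and computation, and it may treat coordinates separately. As usual, the dimension of a hard instance depends on the horizon.

**Theorem 4.** Let $K\ge200$, $\varepsilon=200/K$ and $t\ge1$. For every server rule, there is an unbiased instance satisfying Assumptions 1 and 2 on which
$$\|U(x^t)\|\ge\frac{R}{200\,(t+1)^{1+\varepsilon}},\qquad F(x^t)-\min F\ge\frac{LR^2}{1000\,(t+1)^{1+2\varepsilon}} .$$

Suppose that $K\ge200\ln(t+1)$ as well. Then $(t+1)^\varepsilon\le e$, so Theorem 3(a) is optimal up to an absolute constant for the update. It is also optimal for the loss when $l$ is of order $1/L$.

Now let the clients use a constant local decay $u=l\lambda$, so that they minimize $F_i+\frac\lambda2\|\cdot\|^2$. Plain averaging then contracts the distance to its fixed point by $(1-u)^\tau$ per round. The next result shows that this too is essentially optimal.

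**Theorem 5.** Let $K\ge200$, $\varepsilon=200/K$, $0<u\tau\le1/16$ and $t\ge1$. For every server rule, there are two convex $L$-smooth clients with the following properties. The fixed point $x^*$ of the round map with local decay $u$ has norm $R$ and minimizes $F+\frac\lambda2\|\cdot\|^2$, and
$$\|x^t-x^*\|\ge\frac R2\Big(1-(16u\tau)^{1/(1+\varepsilon)}\Big)^t .$$

For example, take $l=1/L$, a large $\kappa=L/\lambda$, and $\tau=\lceil200\ln\kappa\rceil$. Then $(16u\tau)^{1/(1+\varepsilon)}\le16e\tau/\kappa$, and every server rule needs $\Omega(\kappa/\log\kappa)$ rounds to reach distance $R/4$. With τ = 1, Nesterov's method needs $O(\sqrt\kappa)$.

### 4.3 Understanding annealed weight decay

**Why it helps.** A client that drifts passes through regions with different Hessians. Each step is a symmetric contraction, but a product of such steps can rotate an error by an angle θ while shrinking it by only $O(\theta/K)$. FedAvg then circles its fixed point. On an affine round map, the schedule $\beta_t=1/(t+1)$ produces the running average of the FedAvg iterates, which cancels the rotation. Quadratic clients have constant Hessians and produce no rotation.

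**Choice of schedule.** By Theorem 3(c), a rate O(1/t) that is uniform in τ requires both $\beta_t=O(1/t)$ and $\prod_{s\le t}(1-\beta_s)=O(1/t)$. A constant schedule violates the first condition. A geometric schedule, the form used in [1], violates the second. The harmonic schedule makes both quantities equal to $1/(t+1)$.

**Where to apply it.** Decay applied after the local steps costs $R$, whereas decay spread over them costs $D$, which grows with client drift. This dependence is real. Take $l=1/L$, $\tau\ge4$, $F_1=\frac L2(x-D)^2$ and $F_2=LDx/\tau$. Then $T(x)=x/2$ and $x^*=0$. Round decay leaves $x^*$ in place, while one round with local decay $u$ moves it by $(\tau-3)uD/4+O(u^2)$.

## 5 Limitation

Our results concern convex clients, full gradients and full participation, without clipping. We report no experiments. Annealing does not remove the bias of the fixed point. For the loss, its advantage concerns the last iterate, since (1) shows that averaging the FedAvg iterates also gives $G\le R^2/(lt)$.

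The lower bounds fix $l$ and τ, use highly heterogeneous clients, and let the server see only averaged updates. Their constants are not optimized. For $K\ll\log t$, we leave open whether some server rule attains an exponent above one.

## 6 Conclusion

On convex clients, local steps and heterogeneity together can slow FedAvg by a factor proportional to the number of local steps. Harmonically annealed weight decay recovers this factor. Once the number of local steps is logarithmic in the horizon, no deterministic server optimizer improves on it by more than a constant.

## References

[1] J. Li, A. Li, C. Tian, Q. Ho, E. P. Xing, H. Wang. FedNAR: Federated optimization with normalized annealing regularization. NeurIPS, 2023.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

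[4] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From local SGD to local fixed-point methods for federated learning. ICML, 2020.

[5] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[6] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.

[7] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667.

[8] J. Wang et al. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723.

[9] A. Khaled et al. Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration. 2025.

[10] Z. Li, T. Lin, X. Shang, C. Wu. Revisiting weighted aggregation in federated learning with neural networks. ICML, 2023.

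[11] B. Halpern. Fixed points of nonexpanding maps. Bull. Amer. Math. Soc., 1967.

[12] S. Sabach, S. Shtern. A first order method for solving convex bilevel optimization problems. SIAM J. Optim., 2017.

[13] F. Lieder. On the convergence rate of the Halpern-iteration. Optim. Lett., 2021.

[14] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

[15] C. Badea, D. Seifert. Ritt operators and convergence in the method of alternating projections. J. Approx. Theory, 2016.

[16] W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong. Nearly optimal bounds for cyclic forgetting. NeurIPS, 2023.

[17] H. Brezis, F. Browder. Nonlinear integral equations and systems of Hammerstein type. Adv. Math., 1975.

[18] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[19] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

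[20] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[21] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[22] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Math. Program., 2025.

[23] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[24] S. Pancharatnam. Generalized theory of interference, and its applications. Proc. Indian Acad. Sci., 1956.

## A Supplementary proofs

### A.1 Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix a client with loss $f$ and drop its index. Put
$$p_j=l\big(\nabla f(x_j)-\nabla f(y_j)\big),\qquad p'_j=l\big(\nabla f(x_j)-\nabla f(z_j)\big).$$
Co-coercivity gives $\|p_j\|^2\le\eta\langle p_j,x_j-y_j\rangle$, and likewise for $p'_j$. Hence
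$$\|x_{j+1}-y_{j+1}\|^2\le\|x_j-y_j\|^2-\langle p_j,x_j-y_j\rangle .$$
Summing over $j$ and averaging over clients gives (1), by Jensen's inequality.

Convexity gives
$$\langle\nabla f(y_j),x_j-y_j\rangle+\langle\nabla f(z_j),y_j-z_j\rangle+\langle\nabla f(x_j),z_j-x_j\rangle\le0,$$
which rearranges to
$$\langle p'_j,x_j-y_j\rangle\le\langle p_j,x_j-y_j\rangle+\langle p'_j,x_j-z_j\rangle .$$
The client contributes $\sum_jp'_j$ to $U(x)-U(z)$, and $x-y=x_j-y_j+\sum_{k<j}p_k$. The remaining cross terms satisfy
$$\sum_{k<j}\langle p'_j,p_k\rangle\le\frac\tau2\sum_j\big(\|p_j\|^2+\|p'_j\|^2\big)\le\frac K2\sum_j\big(\langle p_j,x_j-y_j\rangle+\langle p'_j,x_j-z_j\rangle\big).$$
Adding these bounds and averaging proves (2).

Finally, convexity, the $j=0$ terms of δ, and (1) give
$$lG(x)\le l\langle\nabla F(x)-\nabla F(x^*),x-x^*\rangle\le\delta(x,x^*)\le\|x-x^*\|^2-\|x-x^*-U(x)\|^2 .$$
This implies (3). ∎

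**Proof of Theorem 1.** Let $\Gamma=1+K/2$ and $d_s=U(x^s)=x^s-x^{s+1}$. By (1), $\|d_s\|$ is nonincreasing, $\|x^s-x^*\|\le R$, and $\|x^s-x^{s+h}\|\le h\|d_s\|$. Fix $t$ and put $a=\|d_t\|\le2R$. Telescoping (1) gives
$$\sum_{s\ge t}\delta(x^s,x^{s+h})\le h^2a^2,\qquad\sum_{s\ge t}\delta(x^s,x^*)\le R^2 .$$

Define $A_h=\sum_{s\ge t}\langle d_s,x^s-x^{s+h}\rangle$. Applying (2) with $(x,y,z)=(x^s,x^{s+h},x^*)$ gives
$$A_h\le\Gamma(h^2a^2+R^2).\tag{4}$$
For $h=1$ the terms are $\|d_s\|^2$, so this series converges. It follows that every $A_h$ converges absolutely.

Next we compare consecutive dyadic scales. We have
$$A_{2h}=A_h+\sum_{s\ge t}\langle d_{s+h},x^{s+h}-x^{s+2h}\rangle-\sum_{s\ge t}\langle d_{s+h}-d_s,x^{s+h}-x^{s+2h}\rangle .$$
The first sum is $A_h$ without its first $h$ terms, so it is at least $A_h-h^2a^2$. The second is at most $2\Gamma h^2a^2$, by (2) with $(x,y,z)=(x^{s+h},x^{s+2h},x^s)$. Thus
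$$\frac{A_h}h\le\frac{A_{2h}}{2h}+\frac32\Gamma ha^2 .$$

If $a>0$, choose a power of two $H\ge1$ with $R/a\le H\le2R/a$. Summing over $h=1,2,4,\dots,H/2$ and using (4), we obtain
$$E_t:=\sum_{s\ge t}\|d_s\|^2\le\frac52\Gamma Ha^2+\frac{\Gamma R^2}H\le6\Gamma R\,\|d_t\| .$$
The final bound also holds when $a=0$.

With $C=6\Gamma R$, this reads $E_t^2\le C^2(E_t-E_{t+1})$. Hence $E_0\le C^2$, and $1/E_{t+1}\ge1/E_t+1/C^2$ as long as $E_{t+1}>0$. So $E_t\le C^2/(t+1)$. For $m=\lfloor t/2\rfloor$, monotonicity gives
$$(t-m+1)\|d_t\|^2\le E_m\le \frac{C^2}{m+1}.$$
Therefore $\|d_t\|\le2C/(t+1)$. The bound on $G$ follows from (3). ∎

### A.2 Proof of Theorem 3(a) and (b)

(a) Lieder [13] proves the following. If $T$ is nonexpansive with fixed point $x^*$ and $x^t=\frac1{t+1}x^0+\frac t{t+1}Tx^{t-1}$, then $\|x^t-Tx^t\|\le2\|x^0-x^*\|/(t+1)$. This applies by (1). Induction gives $\|x^t-x^*\|\le R$, and (3) then bounds $G$.

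(b) For $u\le1/2$, the local step $(1-u)I-l\nabla F_i$ is $(1-u)$-Lipschitz, because $l/(1-u)\le2/L$. So the round map $T_u$ with local decay $u$ is $(1-u)^\tau$-Lipschitz.

If a local iterate is within $D$ of $x^*_{i,j}$, the next one is within $(1-u)D+u\|x^*_{i,j}\|\le D$ of $x^*_{i,j+1}$. Thus $\|x^t-x^*\|\le D$ for all $t$. Moreover, all local iterates started from $x^t$, with any $u\le 1/2$, have norm at most $2D$. Comparing two runs step by step gives
$$\|T_ux^t-T_{u'}x^t\|\le2D\tau|u-u'| .$$

Let $a_t=\|x^{t+1}-x^t\|$. Since $(1-u_{t+1})^\tau\le e^{-2/(t+4)}\le\frac{t+4}{t+6}$,
$$a_t\le\frac{t+4}{t+6}\,a_{t-1}+\frac{4D}{(t+3)(t+4)} .$$
We have $a_0\le2D$, and induction gives $a_t\le10D/(t+4)$. The inductive step reduces to $10(t+2)\ge4(t+6)$, which holds for $t\ge1$. Finally, $\|U(x^t)\|\le a_t+2D\tau u_{t+1}\le14D/(t+4)$, and (3) bounds $G$. ∎

### A.3 Building convex clients with a prescribed round map

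A *path* is a sequence of linear maps $V_0,\dots,V_\tau$ from $\mathbb R^n$ to a real Hilbert space such that $V_0$ is an isometry and, with $\Delta_j=V_j-V_{j+1}$,
$$Q_j:=\Delta_j^\top V_j\ \text{ is symmetric},\qquad\Delta_j^\top\Delta_j\preceq\eta Q_j\qquad(j<\tau).$$
Its *round matrix* is $J=V_0^\top V_\tau$. We denote the standard basis of $\mathbb R^n$ by $e_1,\dots,e_n$.

**Lemma 2.** Fix a path, a point $x^*\in\mathbb R^n$, a finite set $X\subset\mathbb R^n$ containing $x^*$, and $u\in[0,1/4]$. Let $d_0=n(\tau+1)+1$ and $q=(1-u)^\tau$. There are two convex $L$-smooth clients on $\mathbb R^{d_0}\supset\mathbb R^n$ such that:

- a round with local decay $u$ maps each $x\in X$ to $x^*+qJ(x-x^*)$;
- $x^*$ minimizes $F+\frac u{2l}\|\cdot\|^2$;
- if $u=0$, then $F(x)-\min F=\frac1{2l}\langle Q_0(x-x^*),x-x^*\rangle$ on $X$.

*Proof.* It suffices to treat $x^*=0$. The general case follows by replacing $F_i(x)$ with $F_i(x-x^*)-\frac ul\langle x^*,x\rangle$.

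Embed the span of the ranges of the $V_j$ in $\mathbb R^{d_0-1}$, and identify $\mathbb R^n$ with the range of $V_0$. The last coordinate will act as a clock. Put $\gamma=1-u$ and $\psi(r)=\frac L4(r-\Lambda)^2$, and define $r_0=0$ and $r_{j+1}=\gamma r_j-l\psi'(r_j)$. The $r_j$ are distinct multiples of $\Lambda>0$, since $0<\gamma-\eta/2<1$.

For $y\in X$ and $j<\tau$, prescribe the following data:
$$\text{point }(\gamma^jV_jy,\ r_j),\quad\text{gradient }\Big(\frac{\gamma^{j+1}}l\Delta_jy,\ \psi'(r_j)\Big),\quad\text{value }\frac{\gamma^{2j+1}}{2l}\langle Q_jy,y\rangle+\psi(r_j).$$
By [20], finitely many triples $(x_a,g_a,f_a)$ are interpolated by a convex $L$-smooth function if and only if, for all $a,b$,
$$f_a-f_b-\langle g_b,x_a-x_b\rangle-\frac1{2L}\|g_a-g_b\|^2\ge0 .$$

For two points with the same $j$, let $w$ be the difference of their $y$'s. The left side equals
$$\frac{\gamma^{2j+1}}{2l}\Big(\langle Q_jw,w\rangle-\frac\gamma\eta\|\Delta_jw\|^2\Big)\ge0 .$$
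For indices $j\ne k$, the left side is $\frac L8(r_j-r_k)^2$ plus terms independent of Λ, so it is positive for large Λ. Let $F_1$ be an interpolant.

From $y\in X$, client 1 visits the prescribed points and ends at $(qV_\tau y,r_\tau)$. Let $F_2=F_1\circ\Sigma$, where Σ fixes $\mathbb R^n$ and negates its orthogonal complement. Client 2 ends at the mirror image, so the average is $qJy$. The two gradients at 0 cancel, and $F=F_1$ on $\mathbb R^n$. This proves the remaining claims. ∎

From now on $K\ge200$. Define
$$\mathcal Z=\{e^{-\sigma+i\theta}:\ 80|\theta|/K\le\sigma\le K/4\}.$$

**Lemma 3.** Let $N=\tau-1$ and $z\in\mathcal Z$. There are $v_0,\dots,v_N\in\mathbb C^2$, Borel in $z$, such that $\|v_0\|=1$, $v_N=zv_0$, and each $v_j^*(v_j-v_{j+1})$ is real and at least $\|v_j-v_{j+1}\|^2/\eta$.

*Proof.* By reducing modulo 2π and conjugating, we may assume $z=e^{-\sigma-i\theta}$ with $0\le\theta\le\pi$. Let $\omega=2\pi/N$. As $p$ increases from 0 to 1, the argument φ of $w=1-p+pe^{i\omega}$ increases continuously from 0 to ω. Choose $p$ with $N\phi=\theta$. Since $\phi\ge p\sin\omega\ge4p/N$, we have $p\le\theta/4$. Therefore
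$$\xi:=1-|w|\le p(1-\cos\omega)\le\frac{\pi^2\theta}{2N^2}.$$

Put $\rho=e^{-\sigma/N}$, $s=1-\rho$, and
$$v_j=\rho^je^{-ij\phi}\big(\sqrt{1-p},\ \sqrt p\,e^{ij\omega}\big).$$
Then $v_N=zv_0$ and $v_j^*v_{j+1}=\rho^{2j+1}|w|$. Hence
$$v_j^*(v_j-v_{j+1})=\rho^{2j}(s+\rho\xi),\qquad\|v_j-v_{j+1}\|^2=\rho^{2j}(s^2+2\rho\xi).$$

Note that $\eta N\ge K/2$. The upper bound on σ gives $s\le\sigma/N\le\eta/2$. The lower bound on σ, together with $s\ge\sigma/(2N)$, gives $\eta s/2\ge10\theta/N^2\ge2\xi$. Thus $s^2+2\rho\xi\le\eta s$, as required. ∎

**Lemma 4.** Let $z(\zeta)$ be a continuous function from the unit circle to $\mathcal Z$, with real Fourier coefficients $z_k$. Let $Z=(z_{a-b})_{a,b=1}^n$, $0\preceq B\preceq\eta I$ and $\alpha\in[0,1]$. There is a path with
$$J=(1-\alpha)I+\alpha Z(I-B),\qquad Q_0=\alpha B .$$

*Proof.* Use $L^2$ of the circle with values in $\mathbb C^2$, the uniform probability measure, and the real part of the inner product. Put
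$$(V'_jy)(\zeta)=\Big(\sum_ay_a\zeta^a\Big)v_j(\zeta),$$
where the $v_j(\zeta)$ come from Lemma 3 applied to $z(\zeta)$. Integrating that lemma shows that $V'_0,\dots,V'_N$ satisfy the path conditions and that $V_0'^\top V'_N=Z$.

The sequence $V'_0,\ V'_0(I-B),\dots,V'_N(I-B)$ is then a path of length τ, with round matrix $Z(I-B)$ and $Q_0=B$. Multiply it by $\sqrt\alpha$ and take the direct sum with the constant sequence $\sqrt{1-\alpha}\,I$. ∎

### A.4 Proof of Theorem 2 and Theorem 3(c)

In each proof below, the iterates are first computed for the affine map $x\mapsto x^*+J(x-x^*)$. Lemma 2, with $u=0$ and $X$ consisting of these iterates and $x^*$, then supplies the clients.

**Proof of Theorem 2(a).** Let $k_0=\lceil\log_2K\rceil$, and define
$$g(\zeta)=\sum_{k=0}^{k_0}2^{-k}(1-\zeta^{2^k}),\qquad z(\zeta)=\zeta\exp\Big(-\frac{160}{K^2}-\frac{800}Kg(\zeta)\Big).$$
For $\zeta=e^{i\omega}$ with $|\omega|\le\pi$, we have three estimates.

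- $|\operatorname{Im}g|\le(k_0+1)|\omega|$.
- $0\le\operatorname{Re}g\le4|\omega|$. To see this, use $1-\cos x\le\min\{2,x^2/2\}$ and split the sum at $2^k|\omega|=2$.
- $\operatorname{Re}g\ge|\omega|/5$ when $|\omega|\ge1/K$. Here some $k\le k_0$ has $1\le2^k|\omega|\le\pi$, and $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$.

For $K$ above an absolute constant, it follows that $z=e^{-\sigma+i\theta}$ with
$$|\theta|\le2|\omega|,\qquad\frac{160|\omega|}K\le\sigma\le\frac{160}{K^2}+\frac{3200|\omega|}K\le\frac K4 .$$
So $z$ takes values in $\mathcal Z$.

Let $m=K^2/160\ge K$, $\alpha=\min\{1,m/t\}$ and $B=\eta e_ne_n^\top$. Since $z$ is entire and $z(0)=0$, the matrix $Z$ is strictly lower triangular. Thus $Ze_n=0$, and Lemma 4 gives $J=(1-\alpha)I+\alpha Z$.

The last row of $J^t$ lists the first $n$ Taylor coefficients of $(1-\alpha+\alpha z)^t$. By Parseval's identity, for large $n$ its squared norm is at least $I_t/2$, where
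$$I_t=\frac1{2\pi}\int_{-\pi}^\pi|1-\alpha+\alpha z|^{2t}\,d\omega .$$

Put $\omega_0=\frac1{3200}\min\{1,K/(\alpha t)\}$ and consider $|\omega|\le\omega_0$, where $\alpha t\sigma\le2$.

- If $\alpha=1$, the integrand is at least $e^{-4}$.
- If $\alpha<1$, then $\alpha t=m$ and $|\theta|\le1/(10K)$. Hence $|1-\alpha+\alpha z|\ge1-\alpha(\sigma+\theta^2/2)\ge1-3/t$, and the integrand is at least $e^{-12}$.

In both cases $\alpha I_t\ge c'\min\{\alpha,K/t\}\ge c'\min\{1,K/t\}$ for an absolute constant $c'>0$.

Choose $x^*$ of norm $R$ parallel to the last row of $J^t$. The error $v=x^t-x^*=-J^tx^*$ satisfies $v_n^2\ge R^2I_t/2$. By Lemma 2,
$$F(x^t)-\min F=\tfrac12\alpha Lv_n^2 .$$
Since $\|Z\|\le1$ and $Ze_n=0$, we also have $\|Jv\|^2\le\|v\|^2-\alpha v_n^2$. Therefore
$$2R\|U(x^t)\|\ge\|v\|^2-\|Jv\|^2\ge\alpha v_n^2 .$$
Both claims follow. ∎

**Proof of Theorem 2(b).** Let $\theta=1/(4\sqrt t)$, $\sigma=80\theta/K$ and $z=e^{-\sigma+i\theta}$. Identify $\mathbb R^2$ with $\mathbb C$. By Lemma 3, the maps $V_jy=yv_j$, followed by $V_\tau=V_N$, form a path whose round matrix is multiplication by $z$.

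We have $|1-z|\ge\theta/2$ and $\operatorname{Re}(1-z)\le\sigma+\theta^2/2$. So for every real λ,
$$|1-\lambda(1-z)|^2\ge1-\Big(\frac{\operatorname{Re}(1-z)}{|1-z|}\Big)^2\ge1-\Big(\frac{160}K+\theta\Big)^2\ge1-\frac1{4t}.$$
Taking $|x^*|=R$ gives $|x^t-x^*|^2\ge\frac34R^2$. Hence $\|U(x^t)\|\ge R/(10\sqrt t)$. ∎

**Proof of Theorem 3(c).** Apply Lemma 4 with $n=t+2$, $\alpha=1$, $B=0$ and $z=\rho\zeta$, where $\rho=e^{-80\pi/K}$. Then $Je_a=\rho e_{a+1}$ for $a<n$. Take $x^*=Re_1$.

The iterates satisfy $x^t-x^*=-P_t(J)x^*$, where $P_0=1$ and $P_t(\zeta)=(1-\beta_t)\zeta P_{t-1}(\zeta)+\beta_t$. So $U(x^t)=-(I-J)P_t(J)x^*$ has first coordinate $-R\beta_t$ and last coordinate $R\rho^{t+1}\prod_{s\le t}(1-\beta_s)$. The hypothesis on $K$ gives $\rho^{t+1}\ge1/e$. ∎

### A.5 Proof of Theorems 4 and 5

**Lemma 5.** Let $u\in[0,1/4]$, $q=(1-u)^\tau$ and $n>t$. Suppose that a path has a round matrix with $J_{ab}=0$ for $a>b+1$, and that $(I-qJ)x^*$ is a multiple of $e_1$. For every server rule in dimension $d_0+t+1$, the clients of Lemma 2 can be placed along orthonormal directions $o_1,\dots,o_{d_0}$ so that $x^t$ is orthogonal to $o_a$ for all $a>t$.

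*Proof.* When the server proposes $x^s$, with $s\le t$, choose a unit vector $o_{s+1}$ orthogonal to $x^0,\dots,x^s$ and $o_1,\dots,o_s$. Let $y^s\in\mathbb R^n$ have coordinates $\langle x^s,o_a\rangle$ for $a\le s$, and zeros afterwards. The vector $(I-qJ)(y^s-x^*)$ is supported on the first $s+1$ coordinates. We can therefore return the update
$$\sum_{a\le s+1}\big((I-qJ)(y^s-x^*)\big)_a\,o_a+(1-q)\Big(x^s-\sum_{a\le s}y^s_ao_a\Big).$$

At the end, choose the remaining $o_a$ orthogonal to all the $x^s$. Apply Lemma 2 with $X=\{y^0,\dots,y^t,x^*\}$, and compose the two losses with $x\mapsto(\langle x,o_a\rangle)_{a\le d_0}$. This map sends $x^s$ to $y^s$. In the directions orthogonal to all the $o_a$, only weight decay acts. Hence every returned update is correct for these clients. ∎

**A sectorial shift.** Let $\varepsilon=200/K\le1$, and define
$$w(\zeta)=\tfrac18(1-\zeta)(1-\bar\zeta)^\varepsilon=-\tfrac18\zeta(1-\bar\zeta)^{1+\varepsilon}.$$
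For $\zeta=e^{i\omega}$ with $0<|\omega|\le\pi$,
$$|w|\le\min\{1/2,|\omega|/4\},\qquad|\arg w|=(1-\varepsilon)(\pi-|\omega|)/2 .$$
Using $\cos\phi\ge1-2\phi/\pi$ on $[0,\pi/2]$, we get $\operatorname{Re}w\ge|w|\max\{\varepsilon,|w|\}$. Therefore $|1-w|^2\le1-\varepsilon|w|$. It follows that $1-w=e^{-\sigma+i\theta}$ with
$$100|w|/K\le\sigma\le\ln2,\qquad|\theta|\le\arcsin|w|\le1.05|w| .$$
Thus $1-w$ takes values in $\mathcal Z$, and Lemma 4 applies with $Z=I-W$, where $W$ is the Toeplitz matrix of $w$.

Write $(1-\zeta)^{1+\varepsilon}=\sum_kh_k\zeta^k$ and $(1-\zeta)^{-1-\varepsilon}=\sum_kb_k\zeta^k$, and set $b_{-1}=0$. The numbers $b_k=\prod_{j\le k}(1+\varepsilon/j)$ increase with $k$, and $b_k\le e\,n^\varepsilon$ for $k\le n$.

Extend each $y\in\mathbb R^n$ by zero, and put $(\mathcal Ay)_a=\sum_{k\ge0}h_ky_{a+k}$. Then
$$(Wy)_a=-\tfrac18(\mathcal Ay)_{a-1},\qquad y_a=\sum_{k\ge0}b_k(\mathcal Ay)_{a+k}.\tag{5}$$
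In particular, $W_{ab}=0$ for $a>b+1$. Since $y_0=0$ and $(\mathcal Ay)_n=y_n$, the second identity at $a=0$ gives
$$\sum_{a=1}^nb_{a-1}(Wy)_a=\tfrac18b_ny_n.\tag{6}$$

**Proof of Theorem 4.** Take $n=t+1$, $\alpha=1$ and $B=\eta e_ne_n^\top$, so that $I-J=B+W(I-B)$. Define
$$y_a=(1-\eta)b_{n-a}+8\eta\,b_{n-1-a}\quad(1\le a\le n),\qquad x^*=y+\eta e_n .$$
Then $x^*_n=1$ and $(I-B)x^*=y$. By (5), $(Wy)_n=-\eta$ and $(Wy)_a=0$ for $1<a<n$. Hence $(I-J)x^*$ is a multiple of $e_1$. Also
$$\|x^*\|\le8b_n\sqrt n\le22\,n^{1/2+\varepsilon}.$$
Rescale $x^*$ to have norm $R$, so that $x^*_n\ge R/(22n^{1/2+\varepsilon})$.

Apply Lemma 5 with $u=0$. The error $v=y^t-x^*$ has $v_n=-x_n^*$. By Lemma 2,
$$F(x^t)-\min F=\frac L2v_n^2\ge\frac{LR^2}{1000\,n^{1+2\varepsilon}} .$$
Applying (6) to $(I-B)v$ gives
$$\sum_{a=1}^nb_{a-1}\big((I-J)v\big)_a=\Big(\eta b_{n-1}+\frac{1-\eta}8b_n\Big)v_n .$$
The left side has magnitude at most $b_{n-1}\sqrt n\,\|U(x^t)\|$. The right side has magnitude at least $b_{n-1}|v_n|/8$. Therefore $\|U(x^t)\|\ge R/(200n^{1+\varepsilon})$. ∎

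**Proof of Theorem 5.** Take $\alpha=1$ and $B=0$, so that $J=I-W$. Here $1-q\le u\tau$ and $q\ge1/2$. Let $\varrho\in(0,1)$ solve
$$(1-q)\varrho=\frac q8(1-\varrho)^{1+\varepsilon}.$$
Then $1-\varrho\le(16u\tau)^{1/(1+\varepsilon)}$.

Let $J_\infty$ be the corresponding Toeplitz operator on $\ell^2(\{1,2,\dots\})$. It is a contraction, because its symbol has modulus at most one. By the first identity in (5), $I-qJ_\infty$ maps the sequence $(\varrho^a)_{a\ge1}$ to a multiple of $e_1$. Since $I-qJ_\infty$ is invertible, this sequence is proportional to $\sum_kq^kJ_\infty^ke_1$.

The finite sections $J$ are contractions that converge strongly to $J_\infty$ as $n\to\infty$. Hence $(I-qJ)^{-1}e_1$ converges in norm to the same sum. Choose $x^*$ of norm $R$ parallel to $(I-qJ)^{-1}e_1$. For large $n$, its coordinates beyond the first $t$ have norm at least $R\varrho^t/2$. By Lemma 5, these coordinates of $x^t$ vanish. So $\|x^t-x^*\|\ge R\varrho^t/2$, which proves the theorem. ∎
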